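\documentclass[12pt,a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true, urlcolor=blue, citecolor=blue, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sP}{\mathcal{P}}

\title{Exact Conditions for Posterior Invariance of Multiplicative Contrasts under a Fixed Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Abstract}: A generalized odds ratio is a product of powers of the cell probabilities of a contingency table. When the row probabilities and the conditional probabilities are independent a priori, fixing the row sums leaves its posterior unchanged if the exponents add to zero in every row. Stern, Gong, Kadane, Schervish and Seidenfeld proved a converse: otherwise the posterior changes at some table, provided that the prior has full support, the sample is large enough, and certain characteristic functions vanish on no interval. This paper removes the last hypothesis and makes the converse exact. For every vector of generalized odds ratios, we identify all the tables at which the posterior must change; they include every table without an empty row. We also find the least sample size at which invariance becomes impossible, and construct smooth positive priors that are invariant below it. Finally, we prove versions of the converse without full support and without prior independence.
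\end{abstract}

\section{Introduction}

Classifying $n$ observations by two categorical variables, $Y$ and $Z$, yields a contingency table with counts $W_{i,j}$ and cell probabilities $\theta_{i,j}$. The same table can come from different designs. If only $n$ is chosen in advance, the counts are multinomial. If the row sums are chosen as well, as in a stratified or case-control study, the rows are independent multinomials. This paper determines the tables and the sample sizes at which the two designs must lead to different posteriors for a parameter of interest.

For the odds ratio, $\theta_{0,0}\theta_{1,1}/(\theta_{0,1}\theta_{1,0})$, the design is often immaterial. The Bayesian analysis of such contrasts goes back to \citet{Lindley1964}. \citet{Byrne2014} show that the joint, prospective and retrospective likelihoods give the same posterior for odds ratios when marginal and conditional parameters are independent a priori. Conditioning on both margins is a different matter, and can lose information \citep{Schervish2025}.

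\citet{Stern2026} consider arbitrary products of powers of the cell probabilities, which they call generalized odds ratios. Under prior independence, they show that fixing the row sums has no effect on the posterior if the exponents add to zero in each row. Several familiar parameters do not meet this condition.

\begin{example}[Matched pairs]
\label{ex:pairs}
If $Y$ and $Z$ are the binary responses of the two members of a pair, the usual effect measure is the ratio of the discordant probabilities, $\psi=\theta_{0,1}/\theta_{1,0}$. Its exponents add to $1$ in one row and to $-1$ in the other.
\end{example}

\begin{example}[Interactions within a stratum]
\label{ex:stratum}
Let the rows be indexed by the values $y\in\{0,1\}^g$ of $g$ binary variables. For a nonempty $B\subseteq\{1,\ldots,g\}$, the interaction among the variables in $B$ within the stratum $Z=0$ is measured by
\begin{align*}
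 \log\psi_B=\sum_{y}(-1)^{\sum_{i\in B}y_i}\log\theta_{y,0}.
\end{align*}
In each row the exponents add to $1$ or to $-1$.
\end{example}

For such parameters, Theorem 3.6 of \citet{Stern2026} gives a converse: the two posteriors differ at some table. It assumes prior independence, a positive prior density, a lower bound on $n$, and that certain posterior characteristic functions are nonzero on a dense set. We know of no stronger result, and we improve on it in four ways.
\begin{enumerate}
 \item The hypothesis on characteristic functions is removed, and ``some table'' is replaced by a complete list of the tables at which the posteriors must differ (Theorem~\ref{thm:table}).
 \item The lower bound on $n$ is replaced by the exact threshold, for every vector of generalized odds ratios (Theorem~\ref{thm:size}). The threshold can be smaller than the earlier bound by an arbitrarily large factor.
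 \item The converse is extended to priors without full support. For contrasts whose exponents have total zero, we again find the exact threshold (Theorem~\ref{thm:support}).
 \item For large samples the converse is extended to priors without independence. We also show that, in general, the required sample size then cannot be bounded uniformly over priors (Theorem~\ref{thm:dependent}).
\end{enumerate}

Section~\ref{sec:def} sets up the notation. Section~\ref{sec:main} states and illustrates the results, and their proofs are collected in Section~\ref{sec:proofs}.

\section{Definitions and Notation}
\label{sec:def}

We use the setting of \citet{Stern2026}. A table is a vector $x=(x_1,\ldots,x_r)$ of nonnegative integers, not all zero. Its rows are the blocks of a partition $\sP$ of $\{1,\ldots,r\}$, and there are at least two of them. For a vector $z$, write $|z|$ for the sum of its coordinates, $z_S$ for its restriction to a set $S$ of coordinates, and $z^m=\prod_i z_i^{m_i}$, with $0^0=1$. Logarithms and exponentials of vectors are taken coordinatewise. The size of a table $x$ is $|x|$, its vector of row sums is $x^\sP$, and its set of \emph{occupied rows} is
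\begin{align*}
 S(x)=\{P\in\sP: x^\sP_P>0\}.
\end{align*}

The cell probabilities $\theta$ lie in the open simplex $\Theta\subset\R^r$. A prior is a Borel probability measure $\pi$ on $\Theta$, and $\E$ denotes prior expectation unless stated otherwise. The row probabilities $p_P=\sum_{i\in P}\theta_i$ form a point $p$ of the open simplex $\Delta\subset\R^\sP$, whose closure is $\bar\Delta$. The conditional probabilities are $\nu_i=\theta_i/p_P$, for $i\in P$. The map $\theta\mapsto(p,\nu)$ is a diffeomorphism onto a product of open simplices.

\begin{definition}
Let $x$ be a table and $m=x^\sP$. The posteriors in the unconstrained (multinomial) model and in the constrained (fixed row sums) model are, respectively,
\begin{align}
 \label{eq:posteriors}
 \pi^u_x(d\theta)\propto p^m\nu^x\,\pi(d\theta)
 \qquad\text{and}\qquad
 \pi^c_x(d\theta)\propto \nu^x\,\pi(d\theta).
\end{align}
\end{definition}

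\begin{definition}
A matrix $c\in\R^{r\times d}$ defines the vector $\psi$ of generalized odds ratios by $\log\psi=c^\top\log\theta$. We say that $\psi$ is \emph{invariant at $x$} if it has the same law under $\pi^u_x$ and $\pi^c_x$. It is \emph{invariant at size $n$} if it is invariant at every table of size $n$.
\end{definition}

The coefficients matter mainly through their row sums.

\begin{definition}
Let $A$ be the matrix with entries $A_{P,j}=\sum_{i\in P}c_{i,j}$. The \emph{margin space} $L\subseteq\R^\sP$ is the span of the columns of $A$, and $Q=L\cap\bar\Delta$ is the set of probability vectors in $L$. For $v\in L$, let
\begin{align*}
 \tau_v=v\cdot\log p
 \qquad\text{and}\qquad
 K_+(v)=\{P\in\sP:v_P>0\}.
\end{align*}
\end{definition}

The coefficients add to zero in every row exactly when $L=\{0\}$. In general,
\begin{align}
 \label{eq:decomposition}
 \log\psi=\tau+\rho,\qquad\text{where }\tau=A^\top\log p\text{ and }\rho=c^\top\log\nu.
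\end{align}
In particular, if $v=Ah$, then $h\cdot\log\psi=\tau_v+h\cdot\rho$.

\section{Tables and sample sizes at which the row sums are informative}
\label{sec:main}

We begin with two hypotheses on the prior, and later drop each of them in turn.

\begin{assumption}
\label{ass:indep}
Under the prior, $p$ is independent of $\nu$.
\end{assumption}

\begin{assumption}
\label{ass:support}
Every nonempty open subset of $\Theta$ has positive prior probability.
\end{assumption}

Assumption~\ref{ass:support} holds when the prior has a positive density, but does not require a density. Under Assumption~\ref{ass:indep}, the two models can disagree about $\tau$ but not about $\rho$, which acts in \eqref{eq:decomposition} as independent noise. The difficulty is that two different laws may coincide after convolution with the same noise. \citet{Stern2026} exclude this possibility by a hypothesis on the characteristic function of $\rho$. The next lemma excludes it using only the form of the likelihood.

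\begin{lemma}
\label{lemma:cancel}
Under Assumption~\ref{ass:indep}, let $x$ be a table and $m=x^\sP$.
\begin{enumerate}
 \item If $\E[p^m\mid\tau]$ is almost surely constant, then $\psi$ is invariant at $x$.
 \item Suppose that $\psi$ is invariant at $x$ and that $v\in L$ satisfies one of the following:
 \begin{enumerate}
  \item[(a)] $\emptyset\neq K_+(v)\subseteq S(x)$;
  \item[(b)] $\E[e^{b\tau_v}]<\infty$ for some $b\neq0$.
 \end{enumerate}
 Then $\E[p^m\mid\tau_v]=\E[p^m]$ almost surely. In case (a), moreover, $\tau_v$ is almost surely bounded below by a constant.
\end{enumerate}
\end{lemma}

The idea is that the noise can always be cancelled from the characteristic functions near the origin. By a classical result of \citet{Marcinkiewicz1938}, agreement near the origin is enough as soon as one of the two laws has one exponentially light tail. In case (a), the factor $p^m$ creates such a tail, whatever the prior.

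Whether invariance at $x$ is possible turns out to depend only on $L$ and on the occupied rows.

\begin{definition}
\label{def:conceal}
A nonempty set $S\subseteq\sP$ is \emph{concealing} if one of the following holds:
\begin{enumerate}
 \item[(C1)] every nonzero $v\in L$ has a positive coordinate outside $S$;
 \item[(C2)] $Q\neq\emptyset$, and all members of $Q$ have the same restriction $q$ to $S$, which has positive coordinates and satisfies $|q|<1$.
\end{enumerate}
Otherwise, $S$ is \emph{revealing}.
\end{definition}

Condition (C1) forces $Q=\emptyset$, so only one of the two conditions is relevant for a given $\psi$. When $\sum_ic_{i,j}=0$ for every $j$, as in Examples~\ref{ex:pairs} and~\ref{ex:stratum}, it is (C1). If $L\neq\{0\}$, then $S=\sP$ fails both conditions.

\begin{theorem}
\label{thm:table}
Let $x$ be a table.
\begin{enumerate}
 \item If $S(x)$ is revealing, then the two posteriors of $\psi$ at $x$ differ for every prior that satisfies Assumptions~\ref{ass:indep} and~\ref{ass:support}. In particular, if $L\neq\{0\}$, they differ at every table without an empty row.
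 \item If $S(x)$ is concealing, then $\psi$ is invariant at $x$ for some prior that has a positive density and satisfies both assumptions.
\end{enumerate}
\end{theorem}

Thus, under the two assumptions, invariance at a single table without an empty row is equivalent to the zero-sum condition, and hence to invariance at all tables.

The prior in the second part depends on $x$. The next theorem decides when one prior can serve all tables of a given size. For $L\neq\{0\}$, define
\begin{align}
 \label{eq:N}
 N=\begin{cases}
  2, & \text{if $L$ is spanned by one strictly positive vector},\\[2pt]
  \max\Big\{1,\ \min\limits_{v\in L\setminus\{0\}}\#K_+(v)\Big\}, & \text{otherwise}.
 \end{cases}
\end{align}

\begin{theorem}
\label{thm:size}
Let $L\neq\{0\}$ and $n\geq1$.
\begin{enumerate}
 \item If $n\geq N$, then $\psi$ is not invariant at size $n$ for any prior that satisfies Assumptions~\ref{ass:indep} and~\ref{ass:support}.
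 \item If $n<N$, then there is a prior with a smooth positive density on $\Theta$, satisfying both assumptions, for which $\psi$ is invariant at every table of size at most $n$.
\end{enumerate}
\end{theorem}

The first parts of both theorems rest on Lemma~\ref{lemma:cancel}. The second parts require priors under which certain moments of $p$ are the same on all level sets of $\tau$. Moment conditions of a similar kind were used by \citet{Rice2004} to reconcile conditional and mixture likelihoods in matched studies. Here they can be met for a geometric reason. When $Q=\emptyset$ and $n<N$, the closure of every level set contains all faces of $\bar\Delta$ with at most $n$ vertices, and no nonzero homogeneous polynomial of degree $n$ vanishes on all these faces.

The following examples compare these theorems with Theorem 3.6 of \citet{Stern2026}. That result requires $n\geq\#K_+(v)\geq1$ for some $v$ that is, up to sign, a column of $A$.

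\begin{example}[A single contrast]
Let $d=1$, and let $K_+$ and $K_-$ be the sets of rows in which the coefficients have a positive and a negative sum. If both are nonempty, then $S$ is revealing exactly when it contains $K_+$ or $K_-$, and $N=\min\{\#K_+,\#K_-\}$. In this case Theorem~\ref{thm:size} shows that the earlier bound on $n$ cannot be lowered. For the matched pairs of Example~\ref{ex:pairs}, the posteriors differ at every table.

If $K_+\neq\emptyset$ and $K_-=\emptyset$, the earlier bound is $n\geq\#K_+$. The exact threshold is $2$ if $K_+=\sP$, and $1$ otherwise. For the geometric mean of all cell probabilities, two observations suffice, however many rows there are.
\end{example}

\begin{example}[Several contrasts]
Suppose there are $2g$ rows and the columns of $A$ are $(1,\ldots,1,-1,\ldots,-1)$ and $(2,1,\ldots,1,-1,\ldots,-1,-2)$, each with $g$ positive entries. Each coordinate of $\psi$ has threshold $g$. The difference of the columns has one positive entry, so the pair has threshold $1$.

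In Example~\ref{ex:stratum}, fix $1\leq h\leq g$ and let $\psi$ consist of all $\psi_B$ with $\#B\geq h$. By \citet[Lemmas 7 and 9]{Kahle2010}, every nonzero vector in this margin space has at least $2^{h-1}$ positive coordinates, and some vector has exactly that many. Hence $N=2^{h-1}$, whereas the earlier bound is $2^{g-1}$.
\end{example}

\begin{example}[Vanishing characteristic function]
Let $\sP=\{\{1,2\},\{3,4\}\}$ and $c=(1,1,1,-1)$. Take $p$, $\nu_1$ and $\xi=\log(\nu_3/\nu_4)$ independent, the first two uniform and the last with density
\begin{align*}
 \frac12\left(\frac{1-\cos\xi}{\pi\xi^2}+\frac{1-\cos(\sqrt2\,\xi)}{\sqrt2\,\pi\xi^2}\right).
\end{align*}
This mixture of Fej\'er densities is positive, and its characteristic function vanishes for $|t|\geq\sqrt2$. The table $x=(n,0,0,0)$ does not update $\xi$, so the posterior characteristic function of $\rho$ also vanishes there. The hypotheses of the earlier theorem therefore fail for every $n$. However, $Q=\{(1,0)\}$ and $S(x)$ is revealing, so the posteriors differ at this very table.
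\end{example}

We next drop Assumption~\ref{ass:support}. The prior may now keep $\tau$ bounded, so the signs of the coefficients no longer settle the matter; their arithmetic becomes relevant. For an integer vector $v$ with positive and negative parts $v^+$ and $v^-$, let $\deg v=\max\{|v^+|,|v^-|\}$. Define
\begin{align*}
 N^*=\min\{\deg v: v\in L\cap\mathbb Z^\sP,\ v\neq0\},\qquad\min\emptyset=\infty.
\end{align*}

\begin{theorem}
\label{thm:support}
Consider priors that satisfy Assumption~\ref{ass:indep}.
\begin{enumerate}
 \item If $\tau$ is almost surely constant, then $\psi$ is invariant at every table. Otherwise, invariance at size $n$ fails for all sufficiently large $n$. If $A$ is an integer matrix, it is enough that $n$ be at least the largest degree of a column of $A$.
 \item If the prior has a density and $n\geq N^*$, then $\psi$ is not invariant at size $n$.
 \item If $\sum_ic_{i,j}=0$ for every $j$ and $1\leq n<N^*$, then there is such a prior, with a density, for which $\psi$ is invariant at every table of size at most $n$.
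\end{enumerate}
\end{theorem}

For instance, suppose that $d=1$ and that the row sums of the coefficients are $(2,3,-5)$. The exact threshold is $1$ for priors with full support and $5$ for priors with an arbitrary density.

Finally, we drop Assumption~\ref{ass:indep}. The zero-sum condition is then no longer sufficient for invariance \citep[Example 3.8]{Stern2026}. It remains necessary in large samples. Let $D(x)$ be the total variation distance between the two posteriors of $\psi$ at $x$, that is, the largest difference between the probabilities that they give to an event.

\begin{theorem}
\label{thm:dependent}
Allow $p$ and $\nu$ to be dependent a priori.
\begin{enumerate}
 \item If $L\neq\{0\}$ and Assumption~\ref{ass:support} holds, then $\max_{|x|=n}D(x)\to1$ as $n\to\infty$.
 \item Let $d=1$. Suppose that the cells can be numbered so that $c_1>0>c_2$, the ratio $c_1/c_2$ is irrational, and no row is contained in $\{1,2\}$. Then, for every $n$, there is a prior with a smooth positive density on $\Theta$ for which $\psi$ is invariant at every table of size at most $n$.
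\end{enumerate}
\end{theorem}

The second part applies to $\psi=\theta_{0,0}^{\sqrt2}/\theta_{1,0}$ in a $2\times2$ table, for which $N=1$. Hence independence cannot be removed from Theorem~\ref{thm:size}, even if $N$ is replaced by a larger function of $c$ and $\sP$.

\section{Conclusion}

Under prior independence and full support, the margin space of a generalized odds ratio decides when fixing the row sums must alter its posterior. The posterior is forced to change exactly at the tables whose occupied rows are revealing, and invariance at all tables of size $n$ is possible exactly when $n<N$. No condition on tails or characteristic functions is involved. In large samples the zero-sum condition remains necessary under full support alone, and under independence for any prior with a density.

Two finite-sample questions are not settled here. One is the exact threshold in Theorem~\ref{thm:support} when the coefficients do not have total zero. The other is whether integer coefficients admit a threshold that is valid for all dependent priors with full support.

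\section{Proofs}
\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lemma:cancel}}

The next lemma is classical. It is a consequence of the L\'evy--Raikov--Marcinkiewicz theorem \citep{Marcinkiewicz1938, Ostrovskii2003}, and we include a proof for completeness.

\begin{lemma}
\label{lemma:unique}
Let $\mu$ and $\mu'$ be probability measures on $\R$ whose characteristic functions agree on an interval $(-\delta,\delta)$. If $\int e^{by}\mu'(dy)<\infty$ for some $b\neq0$, then $\mu=\mu'$.
\end{lemma}

\begin{proof}
By reflection, assume $b>0$. Write $\phi_\mu=\phi_++\phi_-$, where $\phi_+(z)$ and $\phi_-(z)$ are the integrals of $e^{izy}\mu(dy)$ over $[0,\infty)$ and $(-\infty,0)$. The functions $\phi_+$, $\phi_-$ and $\phi_{\mu'}$ are holomorphic on $\operatorname{Im}z>0$, on $\operatorname{Im}z<0$ and on $-b<\operatorname{Im}z<0$, respectively, and are continuous up to the real line. On $(-\delta,\delta)$ we have $\phi_+=\phi_{\mu'}-\phi_-$. By Morera's theorem, $\phi_+$ extends holomorphically to a disc around $0$.

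A finite positive measure whose Fourier transform is smooth near $0$ has moments of all orders, given by the derivatives at $0$. Cauchy's estimates thus give constants $M,R>0$ with $\int_{[0,\infty)}y^j\mu(dy)\leq Mj!R^{-j}$ for all $j$. Hence $\int e^{b'y}\mu(dy)<\infty$ for $0<b'<\min\{b,R\}$. Now $\phi_\mu-\phi_{\mu'}$ is holomorphic on $-b'<\operatorname{Im}z<0$, continuous up to the real line, and zero on $(-\delta,\delta)$. By Schwarz reflection and the identity theorem, it vanishes on the strip, and therefore on $\R$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:cancel}]
By \eqref{eq:posteriors} and Assumption~\ref{ass:indep}, $p$ and $\nu$ are independent under both posteriors, and $\nu$ has the same law under both \citep[Lemma 3.2]{Stern2026}. Under $\pi^c_x$ the law of $p$ is its prior law. Under $\pi^u_x$ it has density $p^m/\E[p^m]$ with respect to the prior law. Consequently, a function $T$ of $p$ has the same law under both posteriors if and only if $\E[p^m\mid T]=\E[p^m]$ almost surely. Part 1 follows from \eqref{eq:decomposition} by taking $T=\tau$.

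For part 2, write $v=Ah$. Let $\phi^u$ and $\phi^c$ be the two posterior characteristic functions of $\tau_v$, and let $\varphi$ be the common posterior characteristic function of $h\cdot\rho$. Invariance gives $\phi^u\varphi=\phi^c\varphi$. Since $\varphi$ is continuous and $\varphi(0)=1$, we have $\phi^u=\phi^c$ near $0$. In case (b), Lemma~\ref{lemma:unique} shows that the two laws of $\tau_v$ coincide.

In case (a), let $B=\max_Pv_P>0$. As in the proof of Lemma 5.3 of \citet{Stern2026}, the negativity of $\log p$ gives
\begin{align}
 \label{eq:tail}
 \tau_v\geq\sum_{P\in K_+(v)}v_P\log p_P\geq B\sum_{P\in K_+(v)}\log p_P\geq B\log p^m.
\end{align}
Therefore $\int e^{-\tau_v/B}d\pi^u_x\leq1/\E[p^m]<\infty$, and Lemma~\ref{lemma:unique} again shows that the two laws coincide. Finally, \eqref{eq:tail} gives $0<\E[p^m]=\E[p^m\mid\tau_v]\leq e^{\tau_v/B}$ almost surely, which bounds $\tau_v$ below.
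\end{proof}

\subsection*{Proof of Theorem~\ref{thm:table}}

The following lemma is our tool for constructing invariant priors. The weights in its proof come from the usual exponential tilting argument.

\begin{lemma}
\label{lemma:balance}
Let $U$ be a nonempty open subset of a finite-dimensional affine space, $T:U\to\R^s$ a smooth submersion, and $V$ a finite-dimensional vector space of bounded smooth functions on $U$. Suppose that every nonzero $G\in V$ takes a positive value on every nonempty level set of $T$. Then there is a smooth positive probability density on $U$ under which $\E[G\mid T]=0$ for every $G\in V$.
\end{lemma}

\begin{proof}
Assume $V\neq\{0\}$, and let the coordinates of $F:U\to\R^J$ be a basis of $V$. We first show that, for each $z\in U$, there is a smooth $f_z\geq0$ with compact support in $U$ such that $f_z(z)>0$ and
\begin{align}
 \label{eq:balance}
 \int_U h(T)\,F\,f_z=0\qquad\text{for every bounded Borel function $h$.}
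\end{align}

Let $t_0=T(z)$. By hypothesis, the open sets $\{\lambda:\lambda\cdot F(z')>0\}$, for $z'\in T^{-1}(t_0)$, cover the unit sphere of $\R^J$. By compactness, there are $z_0=z,z_1,\ldots,z_M\in T^{-1}(t_0)$ and $\delta>0$ with $\max_l\lambda\cdot F(z_l)\geq2\delta\|\lambda\|$ for all $\lambda$. Since $T$ is a submersion, there are balls $B$ around $t_0$ and $B'$ around $0\in\R^{\dim U-s}$, and diffeomorphisms $\chi_l$ from $B\times B'$ onto neighborhoods of $z_l$, such that
\begin{align*}
 \chi_l(t_0,0)=z_l,\qquad T(\chi_l(t,y))=t,\qquad\|F(\chi_l(t,y))-F(z_l)\|\leq\delta.
\end{align*}
Let $b$ be a smooth probability density with compact support in $B'$ and $b(0)>0$, and put $F_l(t)=\int F(\chi_l(t,y))b(y)\,dy$. (If $\dim U=s$, omit $y$ and $b$.) Then $\max_l\lambda\cdot F_l(t)\geq\delta\|\lambda\|$ for all $t\in B$.

It follows that $\lambda\mapsto\sum_le^{\lambda\cdot F_l(t)}$ tends to infinity with $\|\lambda\|$ and has a positive definite Hessian. It has a unique minimizer $\lambda(t)$, which is smooth in $t$ by the implicit function theorem. The positive weights $w_l(t)=e^{\lambda(t)\cdot F_l(t)}$ satisfy $\sum_lw_l(t)F_l(t)=0$. Choose a smooth $a\geq0$ with compact support in $B$ and $a(t_0)>0$. Let $f_z$ be the density of the sum over $l$ of the images under $\chi_l$ of the measures $a(t)w_l(t)b(y)\,dt\,dy$. Then $f_z$ is smooth, compactly supported and positive at $z$. The integral in \eqref{eq:balance} equals $\int h(t)a(t)\sum_lw_l(t)F_l(t)\,dt=0$.

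Countably many of the open sets $\{f_z>0\}$ cover $U$. Call the corresponding functions $f_1,f_2,\ldots$, and put
\begin{align*}
 f=\sum_{j\geq1}\frac{2^{-j}f_j}{\|f_j\|_{C^j}+\|f_j\|_{L^1}}.
\end{align*}
This function is smooth, positive and integrable. It satisfies \eqref{eq:balance} by dominated convergence, since $F$ is bounded. Normalizing $f$ completes the proof.
\end{proof}

When $L\neq\{0\}$, fix a basis $v_1,\ldots,v_s$ of $L$ and define $T=(\tau_{v_1},\ldots,\tau_{v_s})$ on $\Delta$. Then $T$ and $\tau$ generate the same $\sigma$-field. The differential of $\tau_v$ along $\Delta$ vanishes at $p$ exactly when $v$ is a multiple of $p$. Hence $T$ is a submersion on $\Delta\setminus L$, and on all of $\Delta$ if $Q=\emptyset$. The level set of $T$ through $p$ is
\begin{align*}
 \Lambda_p=\{e^y: y\in\log p+L^\perp,\ |e^y|=1\}.
\end{align*}

We use two facts from linear algebra. The first is the theorem of \citet{Stiemke1915}: a subspace that contains no nonzero nonnegative vector is orthogonal to some strictly positive vector. The second is that, for $K\subseteq\sP$,
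\begin{align}
 \label{eq:restriction}
 \{w_K:w\in L^\perp\}=\{v_K: v\in L\text{ vanishes outside }K\}^\perp,
\end{align}
as one sees by taking the orthogonal complement of the left side in $\R^K$.

The next lemma is a version of the known description of the closure of a log-linear model by its facial sets \citep{Geiger2006, Kahle2010}. We prove it because $L^\perp$ need not contain the constant vectors here.

\begin{lemma}
\label{lemma:C1}
Suppose that $L\neq\{0\}$ and $S$ satisfies (C1). For every $p\in\Delta$, the closure of $\Lambda_p$ contains every point of $\bar\Delta$ that vanishes outside $S$. It also contains a point that vanishes on $S$.
\end{lemma}

\begin{proof}
Note that $S\neq\sP$. Applying (C1) to $-v$ shows that no nonzero $v\in L$ is nonnegative outside $S$. Stiemke's theorem, applied to $L$, gives a strictly positive $w\in L^\perp$. Applied to the restriction of $L$ to $\sP\setminus S$, it gives $u\in L^\perp$ that is zero on $S$ and positive elsewhere. Also, by \eqref{eq:restriction}, the restriction of $L^\perp$ to $S$ is all of $\R^S$.

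Let $q\in\bar\Delta$ have support exactly $S$, and choose $y\in\log p+L^\perp$ with $y_S=\log q_S$. For each real $t$ there is a unique $g(t)$ such that $p(t)=\exp(y-tu-g(t)w)$ has sum $1$, and then $p(t)\in\Lambda_p$. For fixed $g$ and $t\to\infty$, the sum $|\exp(y-tu-gw)|$ tends to $\sum_{P\in S}q_Pe^{-gw_P}$. This limit is less than $1$ if $g>0$ and greater than $1$ if $g<0$. Hence $g(t)\to0$ and $p(t)\to q$. Such points $q$ are dense among those that vanish outside $S$, which proves the first claim.

As $t\to-\infty$, the coordinates of $p(t)$ outside $S$ remain below $1$, which forces $g(t)\to\infty$. Thus $p(t)_S\to0$, and any limit point of $p(t)$ proves the second claim.
\end{proof}

\begin{lemma}
\label{lemma:C2}
Suppose that $S$ satisfies (C2), with common restriction $q$. For every $p\in\Delta\setminus L$, there are $p^-,p^+\in\Lambda_p\setminus L$ such that $p^-_P<q_P<p^+_P$ for all $P\in S$.
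\end{lemma}

\begin{proof}
Let $\beta=|q|\in(0,1)$, and let $K$ be the union of the supports of the members of $Q$. Then $S\subsetneq K$ and, by convexity, some $v^*\in Q$ has support $K$. The vector in $\R^K$ that equals $1-\beta$ on $S$ and $-\beta$ on $K\setminus S$ is orthogonal to $v_K$ for every $v\in Q$. The same is then true for every $v\in L$ that vanishes outside $K$, because $v+\lambda v^*$ is a positive multiple of a member of $Q$ for large $\lambda$. By \eqref{eq:restriction}, this vector extends to some $w\in L^\perp$.

Let $\gamma$ be the infimum of $H(y)=|e^y|$ over $\log p+L^\perp$. At $y=\log p$, the function $H$ has value $1$ and gradient $p\notin L$, so $\gamma<1$. Take a minimizing sequence $y^j$ such that $e^{y^j}$ converges to some $z\geq0$, with $|z|=\gamma$. For $u\in L^\perp$ and real $t$,
\begin{align*}
 \sum_Pz_Pe^{tu_P}=\lim_jH(y^j+tu)\geq\gamma,
\end{align*}
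with equality at $t=0$. Differentiating gives $z\cdot u=0$, so $z\in L$. Also $z\neq0$, because $v^*\cdot y^j$ does not depend on $j$. Hence $\gamma>0$, $z/\gamma\in Q$ and $z_S=\gamma q$. It follows that
\begin{align*}
 \lim_jH(y^j+tw)=\gamma\beta e^{(1-\beta)t}+\gamma(1-\beta)e^{-\beta t}.
\end{align*}
Define $t_0>0$ by $\gamma e^{(1-\beta)t_0}=1$. At $t_0$ the right side is $\beta+\gamma(1-\beta)e^{-\beta t_0}<1$, so it is still below $1$ at some $t_1>t_0$. For large $j$, the point $y=y^j$ therefore satisfies
\begin{align*}
 H(y)<1,\qquad H(y+t_1w)<1,\qquad e^{y_P}<q_P<e^{y_P+t_1w_P}\quad\text{for }P\in S.
\end{align*}
Since $w$ has coordinates of both signs, $H(y+tw)\to\infty$ as $t\to\pm\infty$. Choose $t_-<0$ and $t_+>t_1$ with $H(y+t_\pm w)=1$, and let $p^\pm=\exp(y+t_\pm w)\in\Lambda_p$. The required inequalities hold because $w$ is positive on $S$. Neither point lies in $L$, since every point of $\Delta\cap L$ restricts to $q$.
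\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Let $m=x^\sP$ and $S=S(x)$.

\emph{Part 1.} Suppose that both assumptions hold and that $\psi$ is invariant at $x$. We show that $S$ is concealing. First,
\begin{align}
 \label{eq:nocover}
 \text{no $v\in L$ satisfies $\emptyset\neq K_+(v)\subseteq S$.}
\end{align}
Indeed, for such a $v$, Lemma~\ref{lemma:cancel} would bound $\tau_v$ below almost surely. But $\tau_v\to-\infty$ when one coordinate of $p$ in $K_+(v)$ tends to $0$ and the others stay away from $0$. This contradicts Assumption~\ref{ass:support}. If $Q=\emptyset$, then every nonzero $v\in L$ has $K_+(v)\neq\emptyset$, and \eqref{eq:nocover} gives (C1).

Suppose now that $Q\neq\emptyset$, and let $v\in Q$. Since $\tau_v\leq0$, case (b) of Lemma~\ref{lemma:cancel} gives $\E[p^m\mid\tau_v]=\E[p^m]$. The function $p\mapsto p^v$ is continuous on $\bar\Delta$ and, by Gibbs' inequality, has $v$ as its only maximizer. The sets $B_\epsilon=\{p\in\Delta:e^{\tau_v}>v^v-\epsilon\}$ are thus nonempty and open, and they shrink to $v$ as $\epsilon\downarrow0$. They have positive probability and are determined by $\tau_v$, so $\E[p^m]=\E[p^m\mid B_\epsilon]\to v^m$. That is,
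\begin{align}
 \label{eq:moment}
 v^m=\E[p^m]>0\qquad\text{for every }v\in Q.
\end{align}
In particular, $v_S$ is strictly positive. The function $\sum_{P\in S}m_P\log v_P$ is strictly concave in $v_S$ and constant on the convex set $Q$. Hence $v_S$ has a single value $q$ on $Q$. If $|q|=1$, then $K_+(v)=S$, contrary to \eqref{eq:nocover}. Thus (C2) holds.

\emph{Part 2.} It suffices to find a positive density for $p$ under which $\E[p^m\mid\tau]$ is constant. One then takes $\nu$ uniform and independent of $p$, and applies part 1 of Lemma~\ref{lemma:cancel}. If $L=\{0\}$, any positive density will do, so assume $L\neq\{0\}$.

Under (C1), choose $q\in\bar\Delta$ with support $S$ and let $G(p)=p^m-q^m/2$. By Lemma~\ref{lemma:C1}, $G$ takes both signs on every level set of $T$. Lemma~\ref{lemma:balance}, with $U=\Delta$ and $V$ spanned by $G$, gives the density.

Under (C2), let $G(p)=p^m-\prod_{P\in S}q_P^{m_P}$. Condition (C2) excludes $Q=\bar\Delta$, so $L\neq\R^\sP$ and $\Delta\cap L$ is a null subset of $\Delta$. By Lemma~\ref{lemma:C2}, $G$ takes both signs on every level set of $T$ in $U=\Delta\setminus L$. Apply Lemma~\ref{lemma:balance} on $U$, and give the density the value $1$ on $\Delta\cap L$.
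\end{proof}

\subsection*{Proof of Theorem~\ref{thm:size}}

For a probability measure $\sigma$ on $\bar\Delta$, let $V_\sigma$ be the space of homogeneous polynomials $G$ of degree $n$ in $p$ with $\int G\,d\sigma=0$. If $|m|\leq n$ and $C=\int p^m d\sigma$, then $p^m-C$ agrees on $\bar\Delta$ with $p^m|p|^{n-|m|}-C|p|^n\in V_\sigma$. By Lemma~\ref{lemma:cancel}, under Assumption~\ref{ass:indep},
\begin{align}
 \label{eq:enough}
 \E[G\mid T]=0\text{ for all }G\in V_\sigma
 \quad\Longrightarrow\quad
 \psi\text{ is invariant at all $x$ with $|x|\leq n$.}
\end{align}
In the constructions below, $\nu$ is again uniform and independent of $p$.

\begin{proof}[Proof of Theorem~\ref{thm:size}]
We distinguish three cases.

\emph{Case 1: $Q=\emptyset$.} Here $N=\min_{v\in L\setminus\{0\}}\#K_+(v)$. Let $v$ attain the minimum. If $n\geq N$, some table of size $n$ has $S(x)=K_+(v)$. This set is revealing, and part 1 follows from Theorem~\ref{thm:table}.

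If $n<N$, every nonempty set of at most $n$ rows satisfies (C1). Let $\Sigma$ be the set of points of $\bar\Delta$ with at most $n$ nonzero coordinates. By Lemma~\ref{lemma:C1}, $\Sigma$ lies in the closure of every level set of $T$. Let $\sigma$ be a probability measure with support $\Sigma$, and let $G\in V_\sigma$ be nonzero. A monomial that appears in $G$ involves a set $S$ of at most $n$ variables. Setting the other variables to zero leaves a nonzero homogeneous polynomial, which cannot vanish on the whole simplex in $\R^S$. Thus $G$ is not identically zero on $\Sigma$. Since $\int G\,d\sigma=0$, it is positive somewhere on $\Sigma$ and, by continuity, somewhere on every level set. Lemma~\ref{lemma:balance}, with $U=\Delta$, and \eqref{eq:enough} prove part 2.

\emph{Case 2: $L$ is spanned by a strictly positive $v$.} Scale $v$ so that $|v|=1$. Here $N=2$. Suppose that both assumptions hold and that $\psi$ is invariant at a size $n\geq2$. By \eqref{eq:moment}, $\E[p^m]=v^m$ whenever $|m|=n$. Multiplying by powers of $|p|=|v|=1$ extends this to $|m|\leq n$. Then $\E[\|p-v\|^2]=0$, contrary to Assumption~\ref{ass:support}.

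For $n=1$, we extend a computation in Example 3.7 of \citet{Stern2026}. Let $p\sim\text{Dirichlet}(v)$. The Dirichlet integral and the identity $\Gamma(z+1)=z\Gamma(z)$ give, for all real $t$,
\begin{align*}
 \E[p_Pe^{it\tau_v}]=\frac{v_P+itv_P}{1+it}\,\E[e^{it\tau_v}]=v_P\,\E[e^{it\tau_v}].
\end{align*}
By uniqueness of Fourier transforms, $\E[p_P\mid\tau_v]=v_P$. Lemma~\ref{lemma:cancel} gives invariance at size $1$.

\emph{Case 3: $Q\neq\emptyset$, and $L$ is not spanned by a strictly positive vector.} Here $N=1$, because $K_+(-v)=\emptyset$ for $v\in Q$. Some member of $Q$ has a zero coordinate. Indeed, if $v\in Q$ is strictly positive, then $\dim L\geq2$, so $L$ contains some $u\neq0$ with $|u|=0$, and the line $v+tu$ meets the boundary of $\bar\Delta$. Let $P$ be the zero coordinate. Then $\{P\}$ is revealing, and Theorem~\ref{thm:table} applies to any table with all $n$ observations in row $P$.
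\end{proof}

\subsection*{Proof of Theorem~\ref{thm:support}}

\begin{lemma}
\label{lemma:moments}
Under Assumption~\ref{ass:indep}, suppose that $\psi$ is invariant at size $n$, and let $v\in L\setminus\{0\}$.
\begin{enumerate}
 \item If $1\leq\#K_+(v)\leq n$, then $\E[p^m\mid\tau_v]=\E[p^m]$ whenever $|m|\leq n$.
 \item If $v$ is an integer vector and $\deg v\leq n$, then $\tau_v$ is almost surely constant.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, apply case (a) of Lemma~\ref{lemma:cancel} to a table of size $n$ with $S(x)=K_+(v)$. It shows that $\tau_v$ is bounded below, so case (b) applies to every table of size $n$. This proves the claim for $|m|=n$. Multiplying by powers of $|p|=1$ gives it for $|m|\leq n$.

For the second claim, change the sign of $v$ if necessary so that $K_+(v)\neq\emptyset$. Then $\#K_+(v)\leq|v^+|\leq n$. Conditioning the identity $p^{v^+}=e^{\tau_v}p^{v^-}$ on $\tau_v$ gives $e^{\tau_v}=\E[p^{v^+}]/\E[p^{v^-}]$ almost surely.
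\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
\emph{Part 1.} If $\tau$ is almost surely constant, apply part 1 of Lemma~\ref{lemma:cancel}. Otherwise, choose $v$, equal up to sign to a column of $A$, such that $\tau_v$ is not almost surely constant and $K_+(v)\neq\emptyset$. Suppose that $\psi$ is invariant at infinitely many sizes. Lemma~\ref{lemma:moments} gives $\E[G(p)\mid\tau_v]=\E[G(p)]$ for every polynomial $G$, and hence for every continuous $G$ on $\bar\Delta$. Then $\tau_v$ is independent of $p$. Being a function of $p$, it is almost surely constant, a contradiction. The statement about integer matrices follows from part 2 of Lemma~\ref{lemma:moments}.

\emph{Part 2.} Let $v$ attain $N^*$. The function $\tau_v$ has at most one critical point on $\Delta$, so its level sets are null. It is therefore not almost surely constant under a prior with a density, and part 2 of Lemma~\ref{lemma:moments} rules out invariance.

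\emph{Part 3.} We may assume $L\neq\{0\}$. The constant vectors lie in $L^\perp$, so $Q=\emptyset$ and $T$ is a submersion on $\Delta$. Moreover,
\begin{align*}
 \Lambda:=T^{-1}(0)=\{e^y/|e^y|:y\in L^\perp\}.
\end{align*}
Suppose that $G=\sum_{|m|=n}g_mp^m$ vanishes on $\Lambda$. Then $\sum_mg_me^{m\cdot y}=0$ for all $y\in L^\perp$. Distinct $m$ and $m'$ define distinct linear forms on $L^\perp$, since otherwise $m-m'$ would be a nonzero integer vector in $L$ of degree at most $n<N^*$. Exponentials of distinct linear forms are linearly independent, so $G=0$.

Let $\sigma$ be a probability measure on $\Lambda$ that charges all its nonempty relatively open subsets. By the previous paragraph, every nonzero $G\in V_\sigma$ is positive at some point of $\Lambda$. By compactness of the unit sphere of $V_\sigma$, there are open sets $O_1,\ldots,O_M\subseteq\Delta$, each meeting $\Lambda$, such that every nonzero $G\in V_\sigma$ is positive throughout one of them. Submersions are open maps, so $W=\bigcap_lT(O_l)$ is an open neighborhood of $0$. Every level set of $T$ in $U=T^{-1}(W)$ meets every $O_l$. Apply Lemma~\ref{lemma:balance} on $U$, extend the density by zero, and use \eqref{eq:enough}.
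\end{proof}

\subsection*{Proof of Theorem~\ref{thm:dependent}}

We need the following standard form of posterior consistency \citep[see][]{Freedman1963}.

\begin{lemma}
\label{lemma:consistent}
Under Assumption~\ref{ass:support}, if $|x^{(n)}|=n$ and $x^{(n)}/n\to\theta^0\in\Theta$, then $\pi^u_{x^{(n)}}(O)\to1$ for every neighborhood $O$ of $\theta^0$.
\end{lemma}

\begin{proof}
The functions $\theta\mapsto\theta^{x^{(n)}/n}$ converge uniformly on the closed simplex to the continuous function $\theta\mapsto\theta^{\theta^0}$, whose only maximizer is $\theta^0$. Hence there are a neighborhood $O'$ of $\theta^0$ and $\kappa<1$ such that $\sup_{\Theta\setminus O}\theta^{x^{(n)}}\leq\kappa^n\inf_{O'}\theta^{x^{(n)}}$ for large $n$. Thus $\pi^u_{x^{(n)}}(\Theta\setminus O)\leq\kappa^n/\pi(O')\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dependent}]
\emph{Part 1.} Choose $v=Ah\neq0$ and let $\ell(\theta)=h\cdot\log\psi$. The range of $\tau_v$ is a nondegenerate interval, so there is $p^0\in\Delta$ such that $t_0=v\cdot\log p^0$ is not an atom of the prior law of $\tau_v$. Choose row sums $m^{(n)}$ with $|m^{(n)}|=n$ and $m^{(n)}/n\to p^0$.

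Draw $\theta$ from $\pi$. Given $\theta$, draw independently for each row $P$ an infinite i.i.d.\ sequence of cells with probabilities $(\nu_i)_{i\in P}$. Let $X^{(n)}$ count the first $m^{(n)}_P$ terms of each sequence. In this part, $\E$ and $\mathbb P$ refer to this joint law. The conditional law of $\theta$ given $X^{(n)}$ is $\pi^c_{X^{(n)}}$. Almost surely, $X^{(n)}/n$ converges to the point $\theta^0\in\Theta$ with coordinates $(p^0,\nu)$.

Let $\hat\theta(x)_i=(x_i+1)/(|x|+r)$ and, for $\epsilon>0$, let
\begin{align*}
 B_x=\{\theta':|\ell(\theta')-\ell(\hat\theta(x))|\leq\epsilon\}.
\end{align*}
This event is determined by $\psi$. By Lemma~\ref{lemma:consistent} and bounded convergence, $\E[\pi^u_{X^{(n)}}(B_{X^{(n)}})]\to1$. On the other hand, $\ell(\theta)-\ell(\hat\theta(X^{(n)}))\to\ell(\theta)-\ell(\theta^0)=\tau_v-t_0$ almost surely. Therefore
\begin{align*}
 \limsup_n\E[\pi^c_{X^{(n)}}(B_{X^{(n)}})]=\limsup_n\mathbb P(\theta\in B_{X^{(n)}})\leq\pi(|\tau_v-t_0|\leq\epsilon).
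\end{align*}
Hence $\liminf_n\E[D(X^{(n)})]\geq1-\pi(|\tau_v-t_0|\leq\epsilon)$. Letting $\epsilon\downarrow0$ gives $\E[D(X^{(n)})]\to1$, which proves the claim.

\emph{Part 2.} Let $C_m$ be the mean of $p^m$ under the uniform law on $\Delta$. Let $V$ be the space of functions on $\Theta$ spanned by
\begin{align*}
 (p^m-C_m)\,\nu^x,\qquad|x|\leq n,\quad m=x^\sP.
\end{align*}
For fixed $\nu$, every $G\in V$ has integral zero in $p$. We show that every nonzero $G\in V$ takes a positive value on every level set of $\log\psi$.

Put $s=\nu_1$ and $t=\nu_2$. For $i\in P\setminus\{1,2\}$, write
\begin{align*}
 \nu_i=\big(1-s\,\mathbb I(1\in P)-t\,\mathbb I(2\in P)\big)\eta_i,
\end{align*}
so that $(\eta_i)_{i\in P\setminus\{1,2\}}$ is a positive probability vector for each row. Any such $\eta$, any $p\in\Delta$ and any $s,t>0$ with $s+t<1$ define a point of $\Theta$. In these coordinates $G$ is a finite sum
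\begin{align*}
 G=\sum_{\alpha,\beta\geq0}s^\alpha t^\beta G_{\alpha,\beta}(p,\eta),
\end{align*}
and each $G_{\alpha,\beta}$ is a polynomial with integral zero in $p$ for every $\eta$. Since $c_1/c_2$ is irrational, the weights $-c_2\alpha+c_1\beta$ are distinct. Among the pairs for which $G_{\alpha,\beta}$ is not the zero function, let $(\alpha,\beta)$ have the least weight, $\omega$. Because its integral is zero, we can fix $(p,\eta)$ with $G_{\alpha,\beta}(p,\eta)>0$.

Set $s=e^\xi\epsilon^{-c_2}$ and $t=\epsilon^{c_1}$. As $\epsilon\downarrow0$, uniformly for $\xi$ in a compact interval,
\begin{align*}
 \log\psi&=c_1\xi+\tau(p)+\sum_{i>2}c_i\log\eta_i+o(1),\\
 G&=\epsilon^\omega\big(e^{\alpha\xi}G_{\alpha,\beta}(p,\eta)+o(1)\big).
\end{align*}
Given a level of $\log\psi$, the intermediate value theorem provides, for all small $\epsilon$, a value of $\xi$ in a fixed compact interval at which that level is attained. For small enough $\epsilon$, we have $G>0$ at this point.

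Since $c$ has coordinates of both signs, $\log\psi$ is a submersion on $\Theta$. Lemma~\ref{lemma:balance} gives a smooth positive prior density under which
\begin{align*}
 \E[p^m\nu^x\mid\psi]=C_m\,\E[\nu^x\mid\psi]\qquad\text{whenever }|x|\leq n\text{ and }m=x^\sP.
\end{align*}
By \eqref{eq:posteriors}, the two posteriors of $\psi$ have proportional densities with respect to its prior law. They are therefore equal.
\end{proof}

\end{document}
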